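# On the Global Stabilization of Locally Convergent Algorithms Without Tests or Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally convergent algorithms are usually made globally convergent by means of switching tests and counters. We determine when a single rational formula can do the same job. The problems considered are semialgebraic, have $n\ge 2$ real unknowns, and have finitely many solutions for generic data. For generic solvable data, the iteration must be defined and at least linearly attracting at every solution, and it must converge to a solution from almost every starting point. We prove that such an iteration exists if and only if the solutions are generically described by polynomial equations and at most $n$ strict polynomial inequalities. A superlinear one exists if and only if equations suffice. The main step is a stabilization theorem which preserves a given local algorithm, or a fixed iterate of it, to any prescribed order. In this sense local minimizers of polynomials can be computed, while global minimizers of polynomials of even degree at least four cannot. One auxiliary variable removes every obstruction. No bound on the global running time is claimed.

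## 1. Introduction.

Newton's method and its relatives are fast near a solution and unreliable elsewhere. Polak [10] organized the known remedies into three algorithm models. He illustrated them on unconstrained minimization, on systems of equations and inequalities, and on equality constrained minimization. Each model tests the current point to decide which map to apply, and two of them also keep a counter. One may ask whether these devices are needed, or whether one fixed formula can be both locally fast and globally reliable.

For zeros of complex polynomials, this is Smale's question on generally convergent, purely iterative algorithms [13]. McMullen [8] proved that no complex rational iteration in one variable will do in degree four or more. Doyle and McMullen [4] characterized, by their Galois groups, the problems that towers of such iterations can solve. The Weierstrass and Ehrlich–Aberth methods fail as well [11], [5]. Ways around the obstruction have been sought in symmetric maps of more variables [3] and in random step sizes [15]. The work closest to ours is that of Shub and Smale [12], who obtained general convergence for complex polynomials and systems by allowing conjugation, that is, by using real rational maps.

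The problems in [10] are of a different kind. They are real, their residuals have spurious local minima, and their solutions are often singled out by inequalities. In this paper we treat all real semialgebraic problems with generically finitely many solutions. Our algorithms are rational, and are defined and at least linearly attracting at every solution. Global convergence means convergence from an open set of full measure, for generic solvable data. For $n\ge2$ unknowns we prove the following.

1. A local algorithm can be stabilized without tests, counters or extra variables if and only if it has no false attracting point on the Zariski closure of the solution set. The stabilized map agrees to any prescribed order with a fixed iterate of the given one, and with the given one itself if that is superlinear (Theorems 1 and 2).
2. A problem admits such an algorithm if and only if it is described by equations and at most $n$ strict inequalities. It admits a superlinear one if and only if no inequality is needed (Theorem 3).
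3. With one auxiliary variable, every problem admits a quadratically convergent one (Theorem 5).

We know of no earlier criterion of this kind over the reals. Several ingredients are classical: Stein's matrix equation [14], the avoidance of unstable fixed points (see [7]), Bröcker's method of counting inequalities (see [1]), and Motzkin's idea of trading inequalities for one more variable [9]. Our passage from a slow flow to a fast local step resembles pseudo-transient continuation [6]. The new ingredient is a rational flow that visits all candidate solutions and stops only at the right ones.

## 2. An Abstract Stabilization Scheme.

Let $v\in\mathbb R^m$ denote the data and let $K=\mathbb R(v)$. A statement holds for *generic* $v$ if it holds outside the zero set of a nonzero polynomial. Objects defined over $K$ can be evaluated at generic $v$, and we usually omit $v$ from the notation. We use freely the Tarski–Seidenberg theorem, semialgebraic choice, and the fact that a semialgebraic null set lies in an algebraic hypersurface [2].

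**Problem 1:** Let $\Delta\subset\mathbb R^m\times\mathbb R^n$ be semialgebraic. Suppose that the set $\Delta_v=\{z\mid (v,z)\in\Delta\}$ of desirable points is finite for generic $v$, and nonempty for all $v$ in some nonempty open set. Given a *solvable* $v$, that is, one with $\Delta_v\ne\emptyset$, find a point of $\Delta_v$.

An *algorithm* is a map $A=N/D$ with $N\in K[z]^n$ and $0\neq D\in K[z]$. It is defined where $D\neq0$, and it is used as follows.

**Algorithm Model 1.**

*Data:* $v\in\mathbb R^m$, $z_0\in\mathbb R^n$.

*Step 0:* Set $k=0$.

*Step 1:* Set $z_{k+1}=A(z_k)$, set $k=k+1$, and repeat step 1. ¤

Write $\rho$ for the spectral radius. We call $A$

- *locally convergent* if, for generic $v$, it is defined at every $\zeta\in\Delta_v$, with $A(\zeta)=\zeta$ and $\rho(DA(\zeta))<1$;
- *superlinear* if it is locally convergent and these spectral radii are zero;
- *generally convergent* if, for generic solvable $v$, the sequence $\{z_k\}$ is defined and converges to a point of $\Delta_v$ for all $z_0$ in an open set of full measure.

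Let $\mathcal I\subset K[z]$ be the ideal of polynomials that vanish on $\Delta_v$ for generic $v$. It is proper and radical. Since the generic fibres are finite, it contains a nonzero polynomial in each single variable $z_i$. Hence $K[z]/\mathcal I$ is a finite product of finite extensions of $K$. Let $W_v$ be the set of real zeros of $\mathcal I$. For generic $v$ it is finite and contains $\Delta_v$. We shall often use the following fact:

$$\text{if } f\in K[z] \text{ has no zero on }\Delta_v\text{ for generic }v,\text{ then } f\text{ is invertible modulo }\mathcal I. \tag{2.1}$$

Indeed, $fe\in\mathcal I$ implies $e\in\mathcal I$, so $f$ is not a zero divisor.

Let $x$ be a real linear form that separates the zeros of $\mathcal I$ over the algebraic closure $\overline K$, and take it as the first coordinate. The other coordinates are congruent modulo $\mathcal I$ to polynomials in $x$. Subtracting these polynomials, we obtain coordinates $z=(x,y)$, $y=(y_2,\dots,y_n)$, in which

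$$\mathcal I=(p(x),y_2,\dots,y_n),\qquad p\in K[x]\text{ monic and squarefree}. \tag{2.2}$$

Polynomial automorphisms over $K$ do not affect our definitions. We identify a point $(\zeta,0)\in W_v$ with the real root $\zeta$ of $p$.

Our first lemma selects a small parameter by a formula. It does the work of the counter in the last model of [10].

**Lemma 1:** Let $\mathcal P(v,\varepsilon)$ be a semialgebraic condition which, for generic $v$, holds for all sufficiently small $\varepsilon>0$. Then there is an $\bar\varepsilon\in K$ such that, for generic $v$, $\bar\varepsilon(v)>0$ and $\mathcal P(v,\varepsilon)$ holds for $0<\varepsilon\le\bar\varepsilon(v)$.

**Proof:** Let $e(v)$ be the largest $e\le1$ such that $\mathcal P(v,\cdot)$ holds on $(0,e)$. This function is semialgebraic and generically positive. It therefore satisfies an equation $\sum_{i=0}^l b_i(v)e^i=0$ with polynomial coefficients and $b_0\not\equiv0$. Then $b_0^2\le e\,l\sum_{i\ge1}b_i^2$, and we may take $\bar\varepsilon=b_0^2/(1+l\sum_{i\ge1}b_i^2)$. ¤

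**Lemma 2:** Let $A$ be locally convergent. For generic $v$, it is defined at every point of $W_v$ and fixes it. Moreover, one can choose the coordinates (2.2) and polynomials $g_1,\dots,g_n\in K[x]$, prime to $p$, so that for generic $v$ and every $\zeta\in W_v$,

$$V(Me)<V(e)\quad\forall\, e\ne0,\qquad\text{where } M=DA(\zeta),\quad V(e)=\sum_{i=1}^n g_i(\zeta)e_i^2. \tag{2.3}$$

If all $g_i(\zeta)>0$ then $\rho(M)<1$, and otherwise $\rho(M)>1$.

**Proof:** The denominator $D$ is invertible by (2.1), and the components of $N-Dz$ lie in $\mathcal I$. This proves the first statement.

Regard $M=DA$ as a matrix over $K[x]/(p)$. On $\Delta_v$, Stein's equation $P-M^TPM=I$ has a unique solution, and it is positive definite. By (2.1), the equation has a symmetric solution over $K[x]/(p)$ whose principal minors are all invertible. Hence $P=L^T\operatorname{diag}(g_i)L$, with $L$ unit lower triangular and the $g_i$ invertible. Represent all entries by polynomials in $x$, and let $\omega$ be an inverse of $dp/dx$ modulo $p$. Replace $y_i$ by

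$$L_{i1}\,\omega\, p+\sum_{2\le l\le i}L_{il}\,y_l .$$

This polynomial automorphism preserves (2.2) and has derivative $L$ on $W_v$, which gives (2.3).

If $V$ is positive definite, then $M$ contracts the norm $\sqrt V$. Otherwise the cone $\{V<0\}$ is nonempty. On it, (2.3) gives $V(Me)\le\lambda V(e)$ for some $\lambda>1$, so $\rho(M)>1$. ¤

We write

$$\Sigma_v=\{\zeta\in W_v\mid \rho(DA(\zeta))<1\}=\{\zeta\in W_v\mid g_1(\zeta)>0,\dots,g_n(\zeta)>0\}. \tag{2.4}$$

We now construct the stabilized algorithm. Its orbits travel in the $x$ direction at a distance from the axis $y=0$, and they are brought down to the axis at the real roots of a polynomial $q$. This polynomial has a real root next to $\zeta$ exactly when $\zeta\in\Sigma_v$, and so it replaces a test.

Let $n\ge2$, let $r\ge3$ be an integer, and use the coordinates of Lemma 2. Add the point $x=\infty$ to obtain a circle $\mathbb S$, with angle $\varphi=\arctan x$ modulo $\pi$. Put $\mathcal M=\mathbb S\times\mathbb R^{n-1}$. For $h\in\mathbb R^n$ define

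$$(x,y)\oplus h=\Big(\frac{x+h_1}{1-xh_1},\;y_2+h_2,\dots,y_n+h_n\Big).$$

This adds $\arctan h_1$ to $\varphi$. From now on gradients and Jacobians are taken in $(\varphi,y)$, and a prime means $d/d\varphi=(1+x^2)\,d/dx$. This conjugates $M$ by a diagonal matrix and multiplies $g_1$ by $(1+x^2)^2$. We keep the same names, so that (2.3) remains true.

A rational function is *regular* if it is analytic on $\mathcal M$ for generic $v$. Every polynomial is congruent modulo $\mathcal I^r$ to a bounded regular function: divide it by $1+(p^2+|y|^2)^\nu$, with $\nu$ large.

*The functions $a$ and $G_i$.* Put $\hat a=-g_1\,p\,(dp/dx)-x^{2\nu}p^2$, with $\nu$ so large that the last term determines the degree, which is then even. For $i\ge2$, Hermite interpolation gives a polynomial $\hat G_i$ with the following properties: it equals $g_i$ at the roots of $p$, it equals $-1$ at the other roots of $\hat a$ in $\overline K$, and its derivative is divisible by $\hat a^3$. The interpolant of least degree is Galois invariant, so it lies in $K[x]$. With a large integer $\nu_1\geq 2$, set

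$$a=\frac{\varepsilon_0\,\hat a}{(1+x^2)^{(\deg\hat a)/2}},\qquad G_i=\frac{\varepsilon_0\,\hat G_i}{1+\hat a^{2\nu_1}} .$$

These functions are regular. Choose $\varepsilon_0\in K$ by Lemma 1 so that $|a|\le1$ and $|G_i|\le1$, and replace every $g_i$ by $\varepsilon_0g_i$. For generic $v$ we then have:

- at $\zeta\in W_v$: $a=0$, $a'g_1<0$ and $G_i=g_i$;
- at every other zero of $a$ on $\mathbb S$: $G_i<0$;
- $G_i'=a^3w_i$, with $w_i$ analytic on $\mathbb S$.

*The polynomial $q$.* Choose $\eta\in K$ by Lemma 1 so that the intervals $L_\zeta=[\zeta-3\eta,\zeta+2\eta]$, $\zeta\in W_v$, are disjoint, contain no zero of any $G_i$, and contain no zero of $a$ other than $\zeta$. For $\zeta\in\Sigma_v$ we call $Z_\zeta=[\zeta-3\eta,\zeta-\eta]$ a *gate*. Define

$$q(x)=\prod_{(\zeta,s)}\Big(x-\zeta+2\eta-\sum_{i=1}^n\varepsilon^is_i\Big)\in K[x],$$

where the product is over all solutions in $\overline K$ of $p(\zeta)=0$, $s_i^2=g_i(\zeta)$, $i=1,\dots,n$. Choose $\varepsilon\in K$ by Lemma 1 so that $|\sum\varepsilon^is_i|<\eta$ at the real solutions. The polynomial $q$ is squarefree for all but finitely many $\varepsilon\in K$, and we avoid these by dividing $\varepsilon$ by a positive integer.

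For generic $v$, a real root of $q$ must then come from a solution $(\zeta,s)$ that equals its own complex conjugate. Real solutions exist exactly for $\zeta\in\Sigma_v$. Thus every real root of $q$ is interior to a gate, and every gate contains one.

*The vector field.* With parameters $\kappa,\delta\in K$, define for $i=2,\dots,n$

$$F_i=y_i\big(y_i^2-G_i(x)\big),\qquad \beta=\frac{\delta\,a^2}{q^2+\delta^4},$$

$$X_1=\kappa\Big(a+\frac{2|F|^2}{1+|F|^2}\Big),\qquad X_i=(9-y_i^2)F_i-\beta y_i. \tag{2.5}$$

The field $X$ is regular. It vanishes at each $\zeta\in W_v$, where its Jacobian is

$$B_0=\operatorname{diag}(\kappa a',-9g_2,\dots,-9g_n).$$

*The link with $A$.* Define the rational map $\alpha$ by $z\oplus\alpha(z)=A(z)$. It vanishes modulo $\mathcal I$. Modulo $\mathcal I^r$, the vector $X$ is a matrix times $(p,y)^T$, and this matrix is invertible because $B_0$ is. Hence there is a bounded regular matrix $Q$ with $QX\equiv\alpha$ modulo $\mathcal I^r$. By (2.1) there is also a bounded regular matrix $B$ with $B\equiv(M+I)^{-1}(M-I)$ modulo $\mathcal I$.

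With a last parameter $\gamma\in K$, put

$$\sigma=\frac{p^2}{(1+x^2)^{\deg p}}+|y|^2,\qquad \theta=\frac{\gamma^2}{\gamma^2+\sigma^r},\qquad \psi=\frac{\gamma}{\gamma+\sigma^r},$$

$$S=(1-\psi)I+\psi\,(I-\theta B)^{-1}(I-B)\,Q. \tag{2.6}$$

**Algorithm Model 2.**

*Data:* $v\in\mathbb R^m$, $z_0\in\mathbb R^n$.

*Step 0:* Set $k=0$.

*Step 1:* Evaluate $h=\theta SX$ at $z_k$.

*Step 2:* Set $z_{k+1}=T(z_k)\triangleq z_k\oplus h$, set $k=k+1$, and go to step 1. ¤

Since $T$ is rational in $(v,z)$, this is an instance of Algorithm Model 1.

**Theorem 1:** Suppose (i) $n\ge2$; (ii) $A$ is locally convergent; (iii) for generic $v$, $DA$ has no real eigenvalue $\le-1$ at any point of $W_v$. Then, for every $r\ge3$, the parameters $\kappa,\delta,\gamma\in K$ can be chosen so that, for generic $v$:

(a) $T$ is defined at every $\zeta\in W_v$, and $T(z)=A(z)+O(|z-\zeta|^r)$;

(b) if $\Sigma_v\neq\emptyset$, the starting points for which Algorithm Model 2 is defined and converges to a point of $\Sigma_v$ form an open set of full measure.

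**Proof:** Near $\zeta\in W_v$, both $1-\theta$ and $1-\psi$ are $O(|z-\zeta|^{2r})$, and $I-B$ is invertible. Hence $h=\alpha+O(|z-\zeta|^r)$, which is (a).

For (b), we choose $\kappa$, $\delta$ and $\gamma$ in this order. Each requirement placed on one of them is a first order statement about semialgebraic objects, and is vacuous when $\Sigma_v=\emptyset$. By Lemma 1, it is enough to fix a generic $v$ with $\Sigma_v\ne\emptyset$ and to verify the requirement for all small values of that parameter. The objects $x_\zeta$, $c$ and $\tau$ below do not enter the formula for $T$. They are described by boundedly many real numbers, and we take them to depend semialgebraically on $v$. Constants $C$ may depend on $v$ and on the parameters already chosen.

*(1) A cost function, and the choice of $\kappa$.* Let $\Gamma$ be the complement in $\mathbb S$ of the interiors of the gates, and let $\Omega=\Gamma\times[-2,2]^{n-1}$. Pick a root $x_\zeta$ of $q$ in each gate, and let $x_*$ be one of these roots.

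In the coordinate $\xi=1/(x_*-x)$ we have $a=a_1(\xi)/a_2(\xi)$, where $a_1,a_2$ are polynomials and $a_2>0$. Let $b$ be a polynomial in $\xi$ with

$$db/d\xi=-(\lambda(\xi)+\mu a_1^2)\,a_1,$$

where $\mu>0$ is a constant and $\lambda$ is a positive polynomial. Then $b'=-(\ell_0+\mu\ell_1a^2)a$, where $\ell_0,\ell_1$ are positive on $\Gamma$ and independent of $\mu$. Taking for $\lambda$ a positive combination of squared Lagrange polynomials, we can give $\ell_0$ any positive values on $W_v$. Since $a'g_1<0$ there, we can arrange that $b''(\zeta)=2g_1(\zeta)$ for all $\zeta\in W_v$. Put

$$c=b(x)+\sum_{i\ge2}\big(G_i(x)y_i^2-\tfrac12y_i^4\big).$$

Because $G_i'=a^3w_i$, a large $\mu$ gives

$$\nabla c=(-\ell a,\,-2F)\quad\text{on }\Omega,$$

with $\ell$ continuous and positive. In the local coordinates $e=(\varphi-\varphi(\zeta),y)$ at $\zeta\in W_v$,

$$c=c(\zeta)+V(e)+O(|e|^3). \tag{2.7}$$

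We require that $\kappa\ell\le1$ on $\Omega$.

*(2) Inequalities for $X$, and the choice of $\delta$.* On $\Omega$ we have $9-y_i^2\ge5$, so

$$\langle\nabla c,X\rangle\le-\kappa\ell a^2+2|F|^2-10|F|^2+2\beta\langle y,F\rangle .$$

On $\Gamma$ we have $\beta\le C\delta a^2$. For small $\delta$, therefore, $\beta\le1$ on $\Gamma$ and

$$\langle\nabla c,X\rangle\le-\tfrac12\kappa\ell a^2-8|F|^2\quad\text{on }\Omega. \tag{2.8}$$

Thus the zeros of $X$ in $\Omega$ are the finitely many points where $a=0$ and $F=0$.

At such a point $DX$ is triangular, with diagonal entries $\kappa a'$ and $(9-y_i^2)(3y_i^2-G_i)$. Suppose the point is not in $W_v$. Then either $y_i^2=G_i>0$ for some $i$, or $y=0$ and all $G_i<0$. Since $n\geq 2$, in both cases $DX$ has a positive eigenvalue.

Since $|G_i|\le1$ and $\beta\ge0$, there is an $R\ge1$, depending only on $n$, such that

$$\sum_{i\ge2}y_iX_i\le-\frac{|y|^6}{2n^2}\qquad\text{for }|y|\ge R. \tag{2.9}$$

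For $\zeta\in\Sigma_v$, every $G_i$ is positive on $L_\zeta$, and there $a$ has the sign of $\zeta-x$. Choose $\tau\in(0,\frac12)$, independent of $\delta$, so that for $|y|\le2\tau$ we have $y_i^2<G_i$ on $L_\zeta$ and $a+2|F|^2<0$ on $[\zeta+\eta,\zeta+2\eta]$.

For small $\delta$, the interval $J_\zeta=[x_\zeta-\delta^2,x_\zeta+\delta^2]$ lies in $Z_\zeta$. We claim that, for small $\delta$, the following statements hold in the region $|y|\le R+1$ for every $\zeta\in\Sigma_v$. Each asserts that a derivative along $X$ has a strict sign.

- (P1) $\varphi$ increases where $x\in[\zeta-3\eta,\zeta-\eta/2]$, and also where some $|y_i|\ge3/2$.
- (P2) $\varphi$ decreases where $x\in[\zeta+\eta,\zeta+2\eta]$ and $|y|\le2\tau$.
- (P3) $|y|^2$ decreases where $x\in L_\zeta$ and $\tau\le|y|\le2\tau$.
- (P4) $y_i^2$ increases where $x\in\Gamma$ and $3/2\le|y_i|\le2$.
- (P5) $|y|^2+(R+1)^2\delta^{-2}x$ decreases where $x\in J_\zeta$ and $|y|\ge\tau$.

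In (P1), we have $a>0$ in the first case, and $|F|>1\ge|a|$ in the second. Statements (P2) and (P3) follow from the choice of $\tau$. Statement (P4) follows from $(9-y_i^2)(y_i^2-G_i)\ge25/4>\beta$. For (P5), note that $q^2\le C\delta^4$ on $J_\zeta$, so that $\beta\ge\delta^{-3}/C$ there. The derivative in question is then at most $C+C\delta^{-2}-2\tau^2\delta^{-3}/C$, which is negative for small $\delta$. This fixes $\delta$.

*(3) Inequalities for $T$, and the choice of $\gamma$.* We claim that the following hold for small $\gamma$.

- (Q1) $T$ is analytic on $\mathcal M$, and $\det DT\not\equiv0$.
- (Q2) $|h|<\tau$, and a step whose arc on $\mathbb S$ meets some $L_\zeta$ changes $x$ by less than $\delta^2/2$.
- (Q3) Statements (P1)–(P5) hold for the steps $z\mapsto T(z)$ that start in the sets named there, the change of $\varphi$ being read from the sign of $h_1$. Also, $|y|$ decreases whenever $|y|\ge R$.
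- (Q4) $c(T(z))<c(z)$ for all $z\in\Omega$ with $X(z)\neq0$.
- (Q5) $\rho(DT)>1$ at every zero of $X$ in $\Omega\setminus\Sigma_v$.

At $\zeta\in W_v$, the eigenvalues of $B$ are $(\lambda-1)/(\lambda+1)$, where $\lambda$ is an eigenvalue of $M$. By assumption (iii), none of them lies in $[1,\infty)$. Hence $(I-\theta B)^{-1}$ is bounded on a fixed neighborhood of $W_v$, uniformly for $\theta\in[0,1]$.

Outside any fixed neighborhood of $W_v$, both $\theta$ and $\psi$ tend to $0$ uniformly as $\gamma\to0$. There $I-\theta B$ is invertible and $S\to I$ uniformly. There also $\theta|X|\to0$ uniformly, since $|X|\le C(1+|y|^5)$ and $r\ge3$. As $X$ vanishes on $W_v$, it follows that $\sup_{\mathcal M}|h|\to0$. Near any point outside $W_v$, the map $T$ tends to the identity in $C^1$. This proves (Q1) and (Q2).

The sets in (P1)–(P5) are compact and disjoint from $W_v$. On such a set, every smooth function $\phi$ satisfies

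$$\phi(T(z))-\phi(z)=\theta\big(\langle\nabla\phi,X\rangle+o(1)\big)$$

uniformly. For $|y|\ge R$, (2.9) bounds the change in $|y|^2$ by $\theta|y|^6(-n^{-2}+C\|S-I\|+C|h|)$, which is negative. This proves (Q3).

At the points of $W_v\setminus\Sigma_v$, (Q5) follows from (a) and Lemma 2. At the other zeros, $DT=I+\theta S\,DX$, and $S\,DX$ has an eigenvalue with positive real part once $S$ is close to $I$.

It remains to prove (Q4). Consider first a point $\zeta\in W_v$. Write $P=\operatorname{diag}(g_i(\zeta))$ and evaluate $B$ at $\zeta$. Since $(I-B)(M-I)=2B$, we have

$$h=\theta\big(He+O(|e|^2)\big),\qquad H=(1-\psi)B_0+2\psi(I-\theta B)^{-1}B .$$

By (2.7),

$$c(T(z))-c(z)=\theta\big(E_{\theta,\psi}(e)+O(|e|^3)\big),\qquad E_{\theta,\psi}(e)=2e^TPHe+\theta\,V(He).$$

The error terms are uniform for $(\theta,\psi)\in[0,1]^2$.

For $\psi=1$, put $w=(I-\theta B)^{-1}e$. Then $e+\theta He=(I+\theta B)w$, and hence $E_{\theta,1}(e)=4w^TPBw$. At $\theta=1$ this equals $V(Me)-V(e)$. By (2.3), the form $w^TPBw$ is therefore negative definite, and so is $E_{\theta,1}$ for every $\theta\in[0,1]$.

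For $\theta=0$ we have

$$E_{0,\psi}(e)=2(1-\psi)\,e^TPB_0e+4\psi\, e^TPBe.$$

This too is negative definite, because $PB_0$ is diagonal with negative entries.

By compactness, $E_{\theta,\psi}$ is uniformly negative definite when $\theta(1-\psi)$ is small enough. The definitions give $\theta(1-\psi)\le\gamma$ everywhere. Thus, for small $\gamma$, (Q4) holds on a neighborhood of $W_v$ that does not depend on $\gamma$.

On the rest of $\Omega$, both $|\nabla c|$ and $|X|$ are at most $C(|a|+|F|)$. By (2.8),

$$c(T(z))-c(z)\le\theta\,(a^2+|F|^2)\big(-1/C+C\|S-I\|+C\theta\big).$$

This completes the proof of (Q4), and fixes $\gamma$.

*(4) Every orbit in $\mathcal M$ converges.* By (Q3), (Q2) and compactness, every orbit eventually stays in $|y|\le R+1$. We discard its earlier points.

For $\zeta\in\Sigma_v$, the set $U_\zeta=L_\zeta\times\{|y|\le2\tau\}$ is forward invariant, by (P1)–(P3) and (Q2). By (P1) and compactness, a visit to the gate $Z_\zeta$ lasts finitely many steps and ends on its right side. By (P1) and (Q2), a gate cannot be entered from the right.

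Suppose that the orbit enters $Z_\zeta$ from the left. By (Q2), it then has a run of consecutive points in $J_\zeta$ along which $x$ increases by at least $\delta^2$. If $|y|\ge\tau$ at all these points, (P5) makes $|y|^2$ fall by more than $(R+1)^2$, which is impossible. So the orbit enters $U_\zeta$, and after leaving $Z_\zeta$ it never enters a gate again. Consequently, in all cases, $x_k\in\Gamma$ for all large $k$.

Suppose that some $|y_i|\ge3/2$ at such a time. By (P4) and (Q2), this remains true forever. By (P1) and compactness, $h_1$ is then bounded below by a positive constant. So $x_k$ travels around $\mathbb S$ and enters a gate, which exists because $\Sigma_v\ne\emptyset$. This is a contradiction.

Hence the orbit eventually stays in $\Omega$. By (Q4) and continuity, each of its accumulation points is a zero of $X$; this is the descent argument behind Theorem 1 of [10]. These zeros are finitely many and are fixed by $T$, so the orbit converges to one of them.

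*(5) Almost every limit lies in $\Sigma_v$.* Let $z^*$ be a fixed point with $\rho(DT(z^*))>1$. Split the tangent space into the expanding subspace $E^+$ and its invariant complement, with adapted norms, and take a small closed ball about $z^*$.

Suppose that the difference of two points of the ball has an $E^+$ component at least as large as its other component. Then the same holds for their images, and the $E^+$ component grows by at least a fixed factor greater than one. So the closed set of points that never leave the ball meets each translate of $E^+$ at most once. It is therefore null.

By (Q1), preimages of null sets under $T$ are null. By (Q5), the orbits with a limit outside $\Sigma_v$ thus start in a null set. So do the orbits that meet $x=\infty$ or a zero of the denominator of $T$. The remaining starting points form an open set, since by (a) each point of $\Sigma_v$ attracts a neighborhood. ¤

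Assumption (iii) can always be met by grouping several steps of $A$ into one.

**Theorem 2:** Suppose that $n\ge2$ and that $A$ is locally convergent. Then some iterate $A^j$ satisfies the assumptions of Theorem 1, and $j=1$ will do if $A$ is superlinear. For this $j$ and any $r\ge2$, the following are equivalent.

(i) There is a generally convergent algorithm $T$ which, for generic $v$, is defined at every $\zeta\in\Delta_v$ and satisfies $T(z)=A^j(z)+O(|z-\zeta|^r)$.

(ii) $\Sigma_v=\Delta_v$ for generic solvable $v$.

**Proof:** If $A$ is superlinear, then $M^n\equiv0$ modulo $\mathcal I$, so $j=1$ will do.

In general, consider the eigenvalues in $\overline K$ of $M$ at the zeros of $\mathcal I$. Let $l$ be a common multiple of the orders of the roots of unity that occur among their ratios. For two eigenvalues at the same zero, $\lambda^{2l}=\mu^{2l}$ then implies $\lambda^l=\mu^l$. This implication persists over $\mathbb C$ for generic $v$. Apply it at a real zero, with $\mu=\bar\lambda$. If $\lambda^{2l}$ is real, then $\lambda^l$ is real, and so $\lambda^{2l}\ge0$. Thus $j=2l$ will do.

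The maps $A$ and $A^j$ have the same sets $\Sigma_v$, so Theorem 1 shows that (ii) implies (i). Conversely, under (i) we have $T\equiv A^j$ and $DT\equiv D(A^j)$ modulo $\mathcal I$. Each point of $\Sigma_v$ then attracts a neighborhood under $T$. If $v$ is generic and solvable, that point must belong to $\Delta_v$. ¤

We can now say which problems are solvable. We say that Problem 1 is *described with $s$ inequalities* if there are polynomials $f_1,\dots,f_l,g_1,\dots,g_s$ in $(v,z)$ such that, for generic solvable $v$,

$$\Delta_v=\{z\mid f_1=\dots=f_l=0,\ g_1>0,\dots,g_s>0\}. \tag{2.10}$$

The number of equations is not restricted.

**Theorem 3:** Suppose that $n\ge2$.

(i) Problem 1 admits an algorithm that is both locally and generally convergent if and only if it is described with at most $n$ inequalities.

(ii) It admits one that is superlinear and generally convergent if and only if it is described with no inequalities. In that case the convergence can be made quadratic.

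**Proof:** Let $A$ be locally and generally convergent. As in Theorem 2, $\Delta_v=\Sigma_v$ for generic solvable $v$. Then (2.4) is a description with $n$ inequalities, once we return to the original coordinates and clear denominators by squares. If $A$ is superlinear, then $M^n\equiv0$ modulo $\mathcal I$. So $\Sigma_v=W_v$, and no inequality is needed.

Conversely, let (2.10) hold with $s\le n$, and put $g_i=1$ for $s<i\leq n$. The $f_i$ lie in $\mathcal I$. Hence $\Delta_v=W_v\cap\{g_1>0,\dots,g_n>0\}$ for generic solvable $v$. In the coordinates (2.2), put

$$u=\Big(\frac{p}{dp/dx},\,y_2,\dots,y_n\Big),\qquad A(z)=z-\operatorname{diag}\Big(\frac{g_i}{1+g_i^2}\Big)\,u .$$

On $W_v$, the eigenvalues of $DA$ are $1-g_i/(1+g_i^2)\in[\frac12,\frac32]$. They are all less than one exactly where all the $g_i$ are positive, so Theorem 1 applies. If $s=0$, apply Theorem 1 to Newton's map $A(z)=z-u$ instead. ¤

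To use the negative half of Theorem 3, we need to count inequalities. The following is a form of Bröcker's classical argument [1].

**Theorem 4:** Let $z(v)$ and $t_1(v),\dots,t_k(v)$ be analytic near $v_0$. Suppose (i) the $t_i$ vanish at $v_0$ and have independent differentials there; (ii) generic $v$ near $v_0$ is solvable; (iii) for generic $v$ near $v_0$, $z(v)\in\Delta_v$ if and only if all $t_i(v)>0$. Then every description (2.10) has $s\ge k$.

**Proof:** The functions $f_i(v,z(v))$ vanish on an open set, hence identically. The functions $g_i(v,z(v))$ are nonzero analytic germs. So is a nonzero polynomial that vanishes at all the excluded $v$.

Complete the $t_i$ to local coordinates $t_1,\dots,t_m$, and give them positive weights $w_i$ that are independent over $\mathbb Q$. Each nonzero germ then has a unique monomial of least weight. This monomial determines the sign of the germ on the curve $t_i=(-1)^{e_i}\varepsilon^{w_i}$ as $\varepsilon\downarrow0$. Take $e_i=0$ for $i>k$. Each inequality $g_i>0$ becomes an affine equation for $(e_1,\dots,e_k)\in\mathbb F_2^k$. By (iii), these $s$ equations have exactly one solution, so $s\ge k$. ¤

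The obstruction in Theorem 3 disappears as soon as the algorithm may store one more number.

**Theorem 5:** For any $n\ge1$ and any instance $\Delta$ of Problem 1, there is an algorithm in $n+1$ variables $(z,t)$ with the following property. For generic solvable $v$, and for all starting points in an open set of full measure, it converges quadratically to a point $(z^*,t^*)$ with $z^*\in\Delta_v$.

**Proof:** Membership in $\Delta$ is determined by the signs of finitely many polynomials $f_l$. Let $p_1$ be an irreducible factor of $p$. Modulo $(p_1,y)$, each $f_l$ is either zero or invertible. So, for generic $v$, the real roots of $p_1$ that lie in $\Delta_v$ are those where the invertible $f_l$ show one of a fixed list of sign patterns $(\epsilon_l)$.

For each factor $p_1$ and each pattern in its list, adjoin to $K[x]/(p_1)$ variables $s_l$ with $s_l^2=\epsilon_lf_l$. The product of all the resulting algebras is finite and reduced, so it has the form $K[t]/(\Phi(t))$. In it, the coordinates $z$ become polynomials $Z(t)$. For generic $v$, the map $Z$ takes the real roots of $\Phi$ onto $\Delta_v$. Now apply Theorem 3(ii) to the problem $\Phi(t)=0$, $z=Z(t)$. ¤

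## 3. Applications

We return to the three classes of problems treated in [10]. Throughout, $n\ge2$ and $v$ lists all the coefficients of the polynomials involved. We call a problem *iteratively solvable* if it admits a locally and generally convergent algorithm in its own $n$ variables.

Our first application is to

$$\min\{f^0(z)\mid z\in\mathbb R^n\}, \tag{3.1}$$

where $f^0$ has degree at most $d$, with $d\ge3$. For generic $f^0$ the critical points are nondegenerate and finite in number. The answer depends on which points are declared desirable.

*Critical points.* Equations suffice, and Newton's method is superlinear. By Theorem 2 it can be stabilized, with its Taylor expansion at the critical points retained to any order.

*Local minimizers.* These are described by $\nabla f^0=0$ and the positivity of the $n$ leading principal minors of the Hessian. The problem is therefore iteratively solvable. For generic $f^0$, the algorithm finds a local minimizer whenever one exists, even if $f^0$ is unbounded below.

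No such algorithm is superlinear. Indeed, the set $\{(v,z)\mid\nabla f^0(z)=0\}$ is an irreducible variety, as one sees by solving for the linear coefficients of $f^0$. An equation that holds at the local minimizers of generic $f^0$ thus holds at all critical points. But every polynomial near $z_1^3-z_1+\sum_{i\ge2}z_i^2$ has both a local minimizer and a saddle point.

*Global minimizers.* For even $d\ge4$, this problem is not iteratively solvable. Let $v_0$ correspond to

$$(1+|z|^2)^{(d-4)/2}\Big(\sum_i z_i^2(z_i-1)^2+\sum_{i<j,\ (i,j)\ne(1,2)}z_i^2z_j^2\Big).$$

Its leading form is positive definite. It has exactly $n+2$ global minimizers, namely $0,e_1,\dots,e_n,e_1+e_2$, and all are nondegenerate. They continue analytically to local minimizers $z^0(v),\dots,z^{n+1}(v)$, with $z^0(v_0)=0$. For $v$ near $v_0$, the global minimum is attained only among these points.

Put $t_i=f^0(z^i(v))-f^0(z^0(v))$ for $i=1,\dots,n+1$. Varying the coefficients of $z_1,\dots,z_n,z_1z_2$ shows that the differentials of the $t_i$ are independent. By Theorem 4, at least $n+1$ inequalities are needed. By Theorem 5, one auxiliary variable makes the problem solvable, with quadratic convergence.

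Next we consider the problem of finding a point in

$$\Delta_v=\{z\in\mathbb R^n\mid g(z)=0,\ f(z)\le0\}. \tag{3.2}$$

Here $g$ has $n$ components and $f$ has $s$ components. They are general polynomials of prescribed positive degrees, and the first component of $g$ has degree at least two. Then *(3.2) is iteratively solvable if and only if $s\le n$, and superlinearly so if and only if $s=0$.*

For generic data, the zeros of $g$ are nondegenerate and no component of $f$ vanishes at them, so $s$ inequalities suffice. To see that $s$ are needed, take $v_0$ with

$$g=(z_1^2-z_1,z_2,\dots,z_n),\qquad f=(-z_1,\dots,-z_1).$$

The solution near $e_1$ keeps all nearby instances solvable. Apply Theorem 4 to the zero $z(v)$ of $g$ near the origin, with $t=-f(z(v))$.

Finally, consider

$$\min\{f^0(z)\mid g(z)=0\}, \tag{3.3}$$

with fewer than $n$ polynomial constraints. Let $\Delta_v$ consist of the feasible points where $J=\partial g/\partial z$ has full rank and the first order and second order sufficient conditions hold. These points are isolated, hence finite in number. We assume that they exist for an open set of data.

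Put $\omega=\det JJ^T$ and $\Pi=I-J^T(JJ^T)^{-1}J$. Let $H$ be the Hessian of the Lagrangian in $z$, evaluated at the least squares multiplier. For large $\nu$, the matrix $\omega^\nu(\Pi H\Pi+I-\Pi)$ is polynomial and vanishes where $\omega=0$. The set $\Delta_v$ is described by the equations $g=0$ and $\omega\Pi\nabla f^0=0$, together with the positivity of the $n$ leading principal minors of this matrix. So (3.3) is iteratively solvable in the primal variables alone. No adaptive penalty parameter is needed, nor any assumption that the iterates stay bounded.

## Conclusion

For semialgebraic problems with $n\ge2$ unknowns and generically finitely many solutions, we have found the exact reach of stabilization by one rational formula, at generic data and almost every starting point. Spurious cycles, other attractors and escape to infinity can all be removed. The only obstruction is that attraction at a fixed point in $n$ dimensions can express at most $n$ inequalities, and superlinear attraction can express none.

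The construction relies on elimination and takes very short steps away from the solutions, so it is not proposed as a practical method. The negative results concern algorithms that are defined and at least linearly attracting at every solution. We have not treated $n=1$ without an auxiliary variable. We also do not know whether one can always take $j=1$ in Theorem 2.
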